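# On the Failure of Levenshtein's Equivalence under List-Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code corrects $t$ deletions if and only if it corrects $t$ insertions, yet a code with short lists under one error type may have long lists under the other. We study how long these lists can be when the length $n$ grows and all other parameters are fixed. If every list under $s$ deletions has size at most $L$, then the largest possible list under $t$ insertions has the order of the Brown–Erdős–Sós number $f_t(n;s+t,L+1)$. The same holds with the error types exchanged. For example, list size two under three deletions forces lists of size $o(n^2)$ under three insertions, and permits lists of size $n^{2-o(1)}$. For an infinite family of parameters we also find the leading constant: with list size three in this example, the maximum is $(7/36+o(1))n^2$. We further show that giving up $Lt$ errors of one type buys $t$ errors of the other type at the same list size $L$, while giving up fewer permits polynomially long lists. Finally, the largest list that a binary single-deletion-correcting code can have is exactly $\lfloor (n+2)/2\rfloor$ under two insertions and $\lfloor(3n+2)/4\rfloor$ under two deletions.

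## I. Introduction

Codes for insertions and deletions protect data against loss of synchronization. Their theory rests on a theorem of Levenshtein [2]: a code that corrects $t$ errors of either type corrects every mixture of $t$ such errors. It is therefore enough to design codes for deletions. In *list-decoding*, where the decoder may return up to $L$ codewords, this reduction is lost as soon as $L\ge2$.

Codes with short lists under a constant number of deletions were obtained by Guruswami and Håstad [3] and by Lin [4]. A second line of work, begun by Wachter-Zeh [5] and continued in [6]–[8], proves Johnson-type bounds. These bound the list size in terms of the minimum distance, so their hypothesis is one of unique decoding. For a particular code with list size two, Sun and Ge [9, Lemma 13] passed from one deletion and one substitution to one insertion and one substitution, by using the checksums of that code.

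The two error types are known to differ in their list-decoding radii and capacities [6], [10], [11]. Recently, Banerjee, Con, Wachter-Zeh and Yaakobi [1] compared them on the same codes, namely the Varshamov–Tenengolts (VT) codes. They showed that the average list size of a VT code under two insertions is below $(n+12)/4$. Under two deletions, averaged over all VT codes of length $n$, it exceeds $n/2-10$. Their comparison suggests asking how far apart the two list sizes of a single code can be.

**Question.** *Suppose that a code of length $n$ has lists of size at most $L$ under $s$ deletions. How large can its lists be under $t$ insertions? What happens if the two error types are exchanged?*

We consider a fixed alphabet of size $q\ge2$ and fixed $s,t,L$. Let $f_t(n;v,e)$ be the largest number of edges in a $t$-uniform hypergraph on $n$ vertices in which any $e$ edges span more than $v$ vertices. This function was introduced by Brown, Erdős and Sós [12]. We prove that the answer to both questions is $\Theta(f_t(n;s+t,L+1))$ (Theorem 7). The order of $f_t$ is not known for all parameters, and in the open cases our theorem shows that the two problems are equivalent.

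We also determine the leading constants, in terms of that of $f_t$, when $k=t-s/L$ is an integer with $k\ge2$, and either $k=2$ or $L\le3$ (Theorem 10). For binary codes and $s=t$, these results give the following largest list sizes in both directions.

| | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|
| $t=1$ | $1$ | $\Theta(n)$ | $\Theta(n)$ |
| $t=2$ | $1$ | $\Theta(n)$ | $\Theta(n^{3/2})$ |
| $t=3$ | $1$ | $n^{2-o(1)}$ and $o(n^2)$ | $(7/36+o(1))n^2$ |

Next, we identify what remains of Levenshtein's theorem for mixed errors. With list size $L$, one error type can be traded for the other at the rate of $L$ to one, and at no better rate (Theorem 11). Lastly, we return to the setting of [1], that of binary single-deletion-correcting codes under two errors, and find both worst-case list sizes exactly (Theorem 12). We are not aware of earlier results of this kind for arbitrary codes and $L\ge2$.

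Our upper bounds are elementary. They describe a codeword by a set of positions, as the proofs of Johnson-type bounds do. The main work is to realize hypergraphs as lists over a fixed alphabet. For this we separate blocks by markers, an idea that goes back to Sellers [13]. To obtain sharp constants, we adapt the packing method of Glock *et al.* [14] to a rank function that accounts for the extra coincidences between errors in the same block. Sparse hypergraphs were used earlier for list-decoding in the Hamming metric [15].

## II. Preliminaries

Let $\Sigma=\{0,\dots,q-1\}$ and $[i,j]=\{i,\dots,j\}$. Implied constants may depend on all fixed parameters. We write $\mathcal D_t(x)$ and $\mathcal I_t(x)$ for the sets of words obtained from $x$ by exactly $t$ deletions and exactly $t$ insertions. Recall that $|\mathcal D_1(x)|$ is the number of runs of $x$, and that $|\mathcal I_1(x)|=(q-1)(|x|+1)+1$.

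We denote by $\operatorname{lcs}(x_0,\dots,x_L)$ the length of a longest common subsequence, and by $\operatorname{scs}(x_0,\dots,x_L)$ the length of a shortest common supersequence. For two words, $\operatorname{scs}(x,y)=|x|+|y|-\operatorname{lcs}(x,y)$. Common prefixes and suffixes cancel:
$$\operatorname{lcs}(\alpha x_0\beta,\dots,\alpha x_L\beta)=|\alpha|+|\beta|+\operatorname{lcs}(x_0,\dots,x_L),\tag{1}$$
and likewise for $\operatorname{scs}$. This follows by removing one common symbol at a time.

**Definition 1.** A word $y\in\Sigma^{n+a-b}$ *arises from* $c\in\Sigma^n$ *by $a$ insertions and $b$ deletions* if $\operatorname{lcs}(c,y)\ge n-b$. For a code $\mathcal C\subseteq\Sigma^n$, the *list* of $y$ is the set of codewords from which it arises in this way. The largest size of such a list is denoted by $\tau_{\mathcal C}(a,b)$.

Thus $\tau_{\mathcal C}(0,s)\le L$ means that any $L+1$ distinct codewords have $\operatorname{lcs}<n-s$. Similarly, $\tau_{\mathcal C}(s,0)\le L$ means that they have $\operatorname{scs}>n+s$. By (1), both properties are preserved by *padding*, that is, by appending the same number of zeros to all codewords. Padding does not decrease any $\tau_{\mathcal C}(a,b)$.

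**Definition 2.** For integers $s,t,L\ge1$ and $a,b\ge0$, let
$$\begin{aligned}
\Lambda^{a,b}_{\rm ins}(n;s,t,L)&=\max\{\tau_{\mathcal C}(a+t,b):\ \mathcal C\subseteq\Sigma^n,\ \tau_{\mathcal C}(a,b+s)\le L\},\\
\Lambda^{a,b}_{\rm del}(n;s,t,L)&=\max\{\tau_{\mathcal C}(a,b+t):\ \mathcal C\subseteq\Sigma^n,\ \tau_{\mathcal C}(a+s,b)\le L\}.
\end{aligned}$$
We omit the superscript when $a=b=0$, and the arguments when they are clear.

Our constructions rely on the following lemma, which is proved in Appendix A.

**Lemma 3.** *Let $R,L\ge1$ and $\mu=(0^{2R}1^{2R})^{(L+1)R+2}$. Consider words*
$$c_i=w_{i1}\,\mu\,w_{i2}\,\mu\cdots\mu\,w_{im},\qquad i\in[0,L],$$
*of the same length $n$. Suppose that, for each $j$, the starting positions of the $j$th displayed marker $\mu$ in these words differ by at most $R$. If $\operatorname{lcs}(c_0,\dots,c_L)\ge n-R$, then*
$$\operatorname{lcs}(c_0,\dots,c_L)=(m-1)|\mu|+\sum_{j=1}^m\operatorname{lcs}(w_{0j},\dots,w_{Lj}).$$
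*If $\operatorname{scs}(c_0,\dots,c_L)\le n+R$, then the same identity holds for $\operatorname{scs}$.*

An *$r$-graph* is a family of $r$-element sets, called edges. The function $f_r(n;v,e)$ is nondecreasing in $n$. Averaging over vertex subsets shows that $f_r(n;v,e)/\binom nr$ is nonincreasing. Hence changing $n$ by a constant factor changes $f_r(n;v,e)$ by at most a constant factor. We collect the other known facts that we need.

**Lemma 4** (known results).

*(a) If $r<v<er$, then $f_r(n;v,e)=\Omega(n^{(er-v)/(e-1)})$.*

*(b) If $2\le k<r$, then $f_r(n;3(r-k)+k+1,3)$ is at least $n^{k-o(1)}$ and is $o(n^k)$.*

*(c) Let $2\le k<t$ and $L\ge1$, and suppose that $k=2$ or $L\le3$. Then the limit*
$$\pi(t,k,L)=\lim_{n\to\infty}n^{-k}f_t\big(n;(L+1)(t-k)+k,L+1\big)$$
*exists. Moreover, for every $\varepsilon>0$ there is a $t$-graph $F$ on some number $M>k$ of vertices such that:*

- *$|F|\ge(\pi(t,k,L)-\varepsilon)M^k$;*
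- *for $e\in[1,L]$, any $e$ edges span at least $e(t-k)+k$ vertices;*
- *any $L+1$ edges span more than $(L+1)(t-k)+k$ vertices.*

*(d) We have $\pi(3,2,3)=7/36$ and $\pi(t,k,2)=\dfrac{2}{k!\,\big(2\binom tk-1\big)}$.*

Part (a) is from [12], and is trivial for $r=1$. Part (b) is due to Alon and Shapira [16], and extends the $(6,3)$-theorem of Ruzsa and Szemerédi [17]. The cases of part (c) are as follows:

- $L=1$ is Rödl's theorem [18];
- $L=2$ is [14, Theorem 1.3] together with [19, Lemma 7];
- $L=3$ is [14, Theorems 1.2 and 1.4, Lemma 4.1];
- $k=2$ is [19, Theorem 3, Lemma 5], which extends [20].

Part (d) is [14, Theorems 1.2 and 1.3].

## III. List-Decoding from Errors of the Opposite Type

In this section $a=b=0$. We begin by turning a list into a hypergraph.

**Lemma 5.** *Let $y\in\Sigma^m$.*

*(a) There is an injection $P$ from $\mathcal D_t(y)$ to the $t$-subsets of $[1,m]$ such that all $x_0,\dots,x_L\in\mathcal D_t(y)$ satisfy*
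$$\operatorname{lcs}(x_0,\dots,x_L)\ge m-\Big|\bigcup_iP(x_i)\Big|.$$

*(b) There is an injection $P$ from $\mathcal I_t(y)$ to the $t$-subsets of a set of size $O(m)$ such that all $x_0,\dots,x_L\in\mathcal I_t(y)$ satisfy*
$$\operatorname{scs}(x_0,\dots,x_L)\le m+\Big|\bigcup_iP(x_i)\Big|.$$

*Proof.* For (a), let $P(x)$ be any set of $t$ positions whose deletion turns $y$ into $x$. Deleting all positions in $\bigcup_iP(x_i)$ leaves a common subsequence.

For (b), embed $y$ into $x$ greedily from the left. This gives a unique factorization
$$x=u_1y_1u_2y_2\cdots u_my_mu_{m+1}$$
in which the word $u_g$ avoids the symbol $y_g$ for every $g\le m$. Put
$$P(x)=\{(g,p):\ p\text{ is a nonempty prefix of }u_g\}.$$
This set has $t$ elements and determines $x$. At most $(m+1)(q+\dots+q^t)$ pairs $(g,p)$ can occur.

Given $x_0,\dots,x_L$ and $g$, order the words $p$ with $(g,p)\in\bigcup_iP(x_i)$ by nondecreasing length. Let $z_g$ be the sequence of their last symbols. Then $z_g$ contains the factor $u_g$ of each $x_i$ as a subsequence. Therefore $z_1y_1\cdots z_my_mz_{m+1}$ is a common supersequence of the required length. ∎

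For the converse, let a set $X$ be partitioned into *groups* $X_1,\dots,X_m$ of size $K$. Call a subset of $X$ *transversal* if it meets every group at most once. Define the *rank* of $T\subseteq X$ by
$$\operatorname{rk}(T)=\sum_{j=1}^m\min\{|T\cap X_j|,2\}.$$
Each group will consist of single errors in one block of a word. We truncate at $2$ because two errors can reconcile all the single errors in a block. For instance, all words in $\mathcal D_1((01)^h)$ contain $(01)^{h-1}$. Note that the union of two transversal sets has rank equal to its size.

**Lemma 6.** *There is a constant $\gamma=\gamma(s,t,L)$ with the following property. Let $H$ be a family of transversal $t$-sets such that the union of any $L+1$ distinct members has rank greater than $s+t$. Then*
$$\Lambda_{\rm ins}\ge|H|\ \text{ for } n\ge m(K+\gamma),\qquad \Lambda_{\rm del}\ge|H|\ \text{ for } n\ge m\Big(\frac K{q-1}+\gamma\Big).$$

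*Proof.* Take $\mu$ from Lemma 3 with $R=s+t$, and put $\gamma=|\mu|+1$.

For the first bound, let $w=0101\cdots$ have length $K$, so that $|\mathcal D_1(w)|=K$. Identify each group with $\mathcal D_1(w)$. Let $y=w\mu w\mu\cdots\mu w$, with $m$ displayed copies of $w$. For $E\in H$, form $c_E$ from $y$ by replacing the $j$th copy of $w$ with the element of $E\cap X_j$, for every $j$ such that this element exists. Then $c_E\in\mathcal D_t(y)$, and every marker has moved left by at most $t$ positions.

Take $E_0,\dots,E_L\in H$, not necessarily distinct, with union $T$. Two distinct words of length $|w|-1$ have $\operatorname{lcs}$ at most $|w|-2$. Hence the $j$th blocks of the words $c_{E_i}$ have $\operatorname{lcs}$ at most $|w|-\min\{|T\cap X_j|,2\}$. By Lemma 3, for every $h\in[0,s]$,
$$\operatorname{lcs}(c_{E_0},\dots,c_{E_L})\ge|y|-t-h\quad\Longrightarrow\quad\operatorname{rk}(T)\le t+h.\tag{2}$$

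If $c_E=c_{E'}$, then (2) applied to $E,E',\dots,E'$ with $h=0$ gives $|E\cup E'|\le t$, so $E=E'$. The code $\mathcal C=\{c_E:E\in H\}$ therefore has $|H|$ words, all in the list of $y$. Taking $h=s$ in (2) shows that $\tau_{\mathcal C}(0,s)\le L$. It remains to pad the code to length $n$.

For the second bound, let $w=0^{\lceil K/(q-1)\rceil}$, and identify each group with $K$ distinct words of $\mathcal I_1(w)$. Define $y$ and $c_E$ as before, so that now $c_E\in\mathcal I_t(y)$. The $j$th blocks have $\operatorname{scs}$ at least $|w|+\min\{|T\cap X_j|,2\}$. By Lemma 3, the inequality $\operatorname{scs}(c_{E_0},\dots,c_{E_L})\le|y|+t+h$ with $h\in[0,s]$ implies $\operatorname{rk}(T)\le t+h$. We conclude in the same way. ∎

The two lemmas answer our question up to a constant factor.

**Theorem 7.** *For all fixed $q\ge2$ and $s,t,L\ge1$, both $\Lambda_{\rm ins}(n;s,t,L)$ and $\Lambda_{\rm del}(n;s,t,L)$ are*
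$$\Theta\big(f_t(n;s+t,L+1)\big).$$

*Proof.* Let $\tau_{\mathcal C}(0,s)\le L$ and $y\in\Sigma^{n+t}$. Consider the sets $P(c)$ of Lemma 5(a), for $c\in\mathcal C\cap\mathcal D_t(y)$. If $L+1$ of them spanned at most $s+t$ points, the corresponding codewords would have $\operatorname{lcs}\ge n-s$, which is impossible. Thus
$$\Lambda_{\rm ins}\le f_t(n+t;s+t,L+1).\tag{3}$$
In the same way, Lemma 5(b) gives $\Lambda_{\rm del}\le f_t(O(n);s+t,L+1)$.

When $K=1$, every set is transversal and its rank is its size. Lemma 6 then shows that both quantities are at least $f_t(\lfloor n/(\gamma+1)\rfloor;s+t,L+1)$. ∎

**Corollary 8.** *Let $s=t$, and let $\Lambda$ be either $\Lambda_{\rm ins}$ or $\Lambda_{\rm del}$.*

*(a) If $t=2$, then $\Lambda$ is $\Theta(n)$ for $L=2$, is $\Theta(n^{3/2})$ for $L=3$, and is $\Theta(n^2)$ for $L\ge4$.*

*(b) If $L=2$ and $t\ge3$ is odd, then $\Lambda\ge n^{(t+1)/2-o(1)}$ and $\Lambda=o(n^{(t+1)/2})$.*

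*Proof.* For (a), we evaluate $f_2(n;4,L+1)$. If $L=2$, all degrees are at most $2$, and a matching is admissible. If $L=3$, admissible graphs have no $4$-cycle and hence have $O(n^{3/2})$ edges [21], while incidence graphs of projective planes are admissible. If $L\ge4$, complete bipartite graphs are admissible. Part (b) follows from Lemma 4(b) with $r=t$ and $k=(t+1)/2$. ∎

**Remark 9.** For $q=2$, the lists of size $n^{2-o(1)}$ in the case $s=t=3$, $L=2$ already occur in subcodes of VT codes. Let $B\subseteq[1,N]$ be a set of size $N^{1-o(1)}$ with no three-term arithmetic progression. The triple system of [17] can be labelled as
$$\{x,\ 6N-2(x+d),\ 6N+x+2d\},\qquad x\in[1,N],\ d\in B,$$
so that all triples have the same sum. Apply Lemma 6 with $K=1$ and $m=9N$, replacing a block $0$ by the empty word (for $\Lambda_{\rm ins}$) or by $00$ (for $\Lambda_{\rm del}$). Altering block $j$ changes the checksum $\sum_i ic_i$ by $\mp(m-j)|\mu|/2$, and these changes add up. All codewords therefore have the same checksum.

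With $K=1$, the markers occupy most of the word. To lose nothing in the leading constant we must take $K$ large. We then need a nearly extremal hypergraph that is sparse with respect to rank, which is a stronger requirement than being sparse with respect to size.

**Theorem 10.** *Fix $q\ge2$, and let $s=L(t-k)$ for an integer $k$ with $2\le k<t$. Suppose that $k=2$ or $L\le3$, and write $\pi=\pi(t,k,L)$. Then*
$$\Lambda_{\rm ins}(n;s,t,L)=(\pi+o(1))\,n^k,\qquad\Lambda_{\rm del}(n;s,t,L)=(\pi+o(1))\,(q-1)^kn^k.$$

*Proof.* Note that $s+t=(L+1)(t-k)+k$. The upper bound on $\Lambda_{\rm ins}$ follows from (3).

For $\Lambda_{\rm del}$, let $\tau_{\mathcal C}(s,0)\le L$ and $y\in\Sigma^{n-t}$. Consider the sets $P(c)$ from the proof of Lemma 5(b), for $c\in\mathcal C\cap\mathcal I_t(y)$. Any $L+1$ of them span more than $s+t$ points. In particular, every $k$-set lies in at most $L$ of them.

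Only $(q-1)(n-t)+q$ pairs $(g,p)$ with $|p|=1$ can occur. Hence at most $(\pi+o(1))(q-1)^kn^k$ of the sets $P(c)$ consist entirely of such pairs. Every other $P(c)$ contains two pairs with the same $g$, and these two pairs lie in a $k$-subset of $P(c)$ because $k\ge2$. There are $O(n^{k-1})$ possible $k$-sets of this form, so the remaining codewords number $O(n^{k-1})$.

We turn to the lower bounds. Fix $\varepsilon>0$ and $K$, take $F$ and $M$ from Lemma 4(c), and let $N=mK$. By Lemma 14 in Appendix B, there is a family $\mathcal S$ of $(1-o(1))\binom Nk/\binom Mk$ transversal $M$-sets such that
$$\operatorname{rk}(S_1\cup\dots\cup S_j)>(M-k)j+k\tag{4}$$
for all distinct $S_1,\dots,S_j\in\mathcal S$ with $j\in[2,L+1]$. Place a copy of $F$ on each member of $\mathcal S$, and let $H$ be the union of these copies. By (4), two members of $\mathcal S$ share fewer than $k$ points. The copies are thus edge-disjoint, and $|H|\ge(\pi-\varepsilon-o(1))N^k$.

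Consider $L+1$ distinct edges of $H$. If they lie in one copy, their union is transversal, so its rank equals its size and exceeds $s+t$. Otherwise they lie in copies on $S_1,\dots,S_j$ with $j\ge2$. Say that $e_i\in[1,L]$ of the edges lie in $S_i$ and span the set $T_i$. Then $|T_i|\ge e_i(t-k)+k$. Removing a point lowers the rank by at most one, so (4) yields
$$\begin{aligned}
\operatorname{rk}\Big(\bigcup_iT_i\Big)&>(M-k)j+k-\sum_i(M-|T_i|)\\
&=k+\sum_i(|T_i|-k)\ \ge\ k+(L+1)(t-k)=s+t.
\end{aligned}$$

Lemma 6 therefore applies to $H$. For $\Lambda_{\rm ins}$ take $m=\lfloor n/(K+\gamma)\rfloor$, and for $\Lambda_{\rm del}$ take $m=\lfloor n/(K/(q-1)+\gamma)\rfloor$. We obtain
$$\liminf_{n\to\infty}\frac{\Lambda_{\rm ins}}{n^k}\ge(\pi-\varepsilon)\Big(\frac K{K+\gamma}\Big)^k,\qquad\liminf_{n\to\infty}\frac{\Lambda_{\rm del}}{n^k}\ge(\pi-\varepsilon)\Big(\frac{(q-1)K}{K+(q-1)\gamma}\Big)^k.$$
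Since $\gamma$ does not depend on $K$, we may let $K\to\infty$ and $\varepsilon\to0$. ∎

For binary codes, the two directions thus agree to first order in this range. By Lemma 4(d), the case $s=t=L=3$ gives $(7/36+o(1))n^2$. The case $L=2$, $s=t=2k\ge4$ gives
$$\Big(\frac{2}{k!\,(2\binom{2k}k-1)}+o(1)\Big)n^k,$$
which complements Corollary 8(b).

## IV. List-Decoding from Mixed Errors

We now allow arbitrary $a$ and $b$. For $L=1$, part (a) of the next theorem is Levenshtein's equivalence. Part (b) shows that the factor $L$ in part (a) cannot be improved, even if one accepts a larger constant list size.

**Theorem 11.** *Fix $q\ge2$, $a,b\ge0$ and $s,t,L\ge1$. Let $\Lambda$ be either $\Lambda^{a,b}_{\rm ins}(n;s,t,L)$ or $\Lambda^{a,b}_{\rm del}(n;s,t,L)$, where $n\ge b+s+t$.*

*(a) If $s\ge Lt$, then $\Lambda\le L$.*

*(b) If $s<Lt$, then $\Lambda=\Omega(n^{t-s/L})$ and $\Lambda=O(n^{t-\lfloor s/L\rfloor})$.*

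*(c) If $L=2$ and $s<2t$, then $\Lambda=n^{t-\lfloor s/2\rfloor+o(1)}$.*

*Proof.* We start with the upper bounds. Let $\tau_{\mathcal C}(a,b+s)\le L$, and consider the list of a word $y$ under $a+t$ insertions and $b$ deletions. For each $c$ in this list, delete $t$ symbols of $y$ outside a common subsequence of length $n-b$. This gives $x_c\in\mathcal D_t(y)$ with $\operatorname{lcs}(c,x_c)\ge n-b$. Every word of $\mathcal D_s(x_c)$ arises from $c$ by $a$ insertions and $b+s$ deletions. By Lemma 5(a), any distinct $c_0,\dots,c_L$ in the list must therefore satisfy
$$\Big|\bigcup_iP(x_{c_i})\Big|>s+t.\tag{5}$$

Now let $\tau_{\mathcal C}(a+s,b)\le L$, and consider the list of $y$ under $a$ insertions and $b+t$ deletions. For each $c$ in this list, extend a common subsequence of length $n-b-t$ to a subsequence $c'$ of $c$ of length $n-b$. Then $\operatorname{scs}(c',y)\le|y|+t$, so some $x_c\in\mathcal I_t(y)$ has $\operatorname{lcs}(c,x_c)\ge n-b$. Every word of $\mathcal I_s(x_c)$ arises from $c$ by $a+s$ insertions and $b$ deletions. Lemma 5(b) again gives (5).

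If $s\ge Lt$, then (5) is impossible, since the union has at most $(L+1)t$ elements. This proves (a). If $s<Lt$, put $k=t-\lfloor s/L\rfloor\ge1$. Any $L+1$ sets of size $t$ that contain a common $k$-set span at most $t+L(t-k)\le s+t$ points. By (5), each of the $O(n^k)$ possible $k$-sets lies in $P(x_c)$ for at most $L$ codewords $c$. This proves the upper bound in (b).

For the lower bounds, put $r=a+b+t$ and $\sigma=s+L(a+b)$. We claim that
$$\Lambda=\Omega\big(f_r(n;r+\sigma,L+1)\big).\tag{6}$$
Take $\mu$ from Lemma 3 with $R=r+\sigma$, and let $m=\lfloor n/(|\mu|+1)\rfloor$. Let $y=0\mu0\mu\cdots\mu0$, with $m$ displayed blocks $0$. Let $H$ be an $r$-graph on $[1,m]$ that attains $f_r(m;r+\sigma,L+1)$.

Consider $\Lambda^{a,b}_{\rm ins}$ first. A random choice shows that there is a partition $[1,m]=X^-\cup X^+$ for which at least $2^{-r}|H|$ edges have exactly $a+t$ points in $X^-$ and $b$ points in $X^+$. Keep only these edges, and write $E^\pm=E\cap X^\pm$. Form $c_E$ from $y$ by replacing the blocks in $E^-$ with the empty word and the blocks in $E^+$ with $00$. Each $c_E$ has length $n'=|y|-a-t+b\le n$, and $y$ arises from it by $a+t$ insertions and $b$ deletions.

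The marker positions in these words differ by at most $r$. By Lemma 3, whenever the left side below is at least $n'-R$, we have
$$\operatorname{lcs}(c_{E_0},\dots,c_{E_L})=|y|-\Big|\bigcup_iE_i^-\Big|+\Big|\bigcap_iE_i^+\Big|.\tag{7}$$
The right side equals $n'$ only if all $E_i$ coincide. Thus the words $c_E$ are distinct.

Let $E_0,\dots,E_L$ be distinct, and put $h=|\bigcap_iE_i^+|$. Then $|\bigcup_iE_i^+|\le(L+1)b-Lh$, and so
$$\Big|\bigcup_iE_i^-\Big|>r+\sigma-(L+1)b+Lh\ge a+t+s+La+h.$$
By (7), the corresponding codewords have $\operatorname{lcs}<n'-(b+s+La)$. After padding to length $n$, the code satisfies $\tau_{\mathcal C}(0,b+s+La)\le L$. Part (a) then gives $\tau_{\mathcal C}(a,b+s)\le L$, which proves (6) for $\Lambda^{a,b}_{\rm ins}$.

For $\Lambda^{a,b}_{\rm del}$, keep the edges with $a$ points in $X^-$ and $b+t$ points in $X^+$, so that $n'=|y|-a+b+t$. In place of (7), Lemma 3 gives $\operatorname{scs}=|y|+|\bigcup_iE_i^+|-|\bigcap_iE_i^-|$ whenever $\operatorname{scs}\le n'+R$. The same computation shows that the words $c_E$ are distinct and that $\tau_{\mathcal C}(a+s+Lb,0)\le L$. Part (a) gives $\tau_{\mathcal C}(a+s,b)\le L$, and (6) follows.

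Since $r-\sigma/L=t-s/L$, the lower bound in (b) follows from (6) and Lemma 4(a).

Part (c) follows from (b) when $s$ is even. When $s$ is odd, we have $r+\sigma=3(r-k)+k+1$, and by (6) it suffices to show that $f_r(n;r+\sigma,3)\ge n^{k-o(1)}$. For $2\le k<r$ this is Lemma 4(b). For $k=1$ take disjoint edges, and for $k=r$ take a balanced complete $r$-partite $r$-graph. ∎

The order of $\Lambda$ is thus determined whenever $L$ divides $s$, and its exponent is determined for $L=2$. For mixed errors with $L\ge3$, $s<Lt$ and $L\nmid s$, we do not close the gap in (b) in general.

## V. List-Decoding from Two Insertions or Two Deletions

We return to the setting of [1], where $q=2$, $s=L=1$ and $t=2$. Here $k=t-s/L=1$. The two directions turn out to have different constants, so the hypothesis $k\ge2$ in Theorem 10 cannot be dropped.

**Theorem 12.** *Let $n\ge2$. Over all binary single-deletion-correcting codes $\mathcal C$ of length $n$,*
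$$\max_{\mathcal C}\tau_{\mathcal C}(2,0)=\Big\lfloor\frac{n+2}2\Big\rfloor,\qquad\max_{\mathcal C}\tau_{\mathcal C}(0,2)=\Big\lfloor\frac{3n+2}4\Big\rfloor.$$

*Proof.* By (3), we have $\tau_{\mathcal C}(2,0)\le f_2(n+2;3,2)=\lfloor(n+2)/2\rfloor$. For even $n$, let $u$ be an alternating word of length $n/2+1$, and double every symbol of every word in $\mathcal D_1(u)$. This gives $n/2+1$ words of length $n$, all of which are subsequences of the doubled word $u$. They form a single-deletion-correcting code, because a deletion is located by the unique run of odd length. For odd $n$, pad the code of length $n-1$.

For deletions, we first mirror the count in [1, Lemma 5]. Let $y\in\{0,1\}^{n-2}$ have a list of size $\tau$. Suppose that $\tau'$ words of this list can be obtained by inserting $00$ or $11$ into $y$. For any other word $c$ of the list, the two deleted symbols lie in different runs of $c$, so $|\mathcal D_1(c)\cap\mathcal I_1(y)|\ge2$. As $c$ ranges over the whole list, the sets $\mathcal D_1(c)\cap\mathcal I_1(y)$ are nonempty and disjoint. Since $|\mathcal I_1(y)|=n$, we get
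$$2\tau-\tau'\le n.\tag{8}$$

Let $y$ have $n_0$ zeros and $n_1$ ones. A word obtained by inserting $11$ is determined by the number $j\in[0,n_0]$ of zeros before the insertion. The words for $j$ and $j+1$ have the form $\alpha110\beta$ and $\alpha011\beta$. Both contain $\alpha11\beta$, so they cannot both be codewords. Hence at most $(n_0+2)/2$ codewords arise by inserting $11$, and likewise at most $(n_1+2)/2$ arise by inserting $00$. Thus $\tau'\le(n+2)/2$, and (8) gives $\tau\le(3n+2)/4$.

To attain this bound, take $y=0^{n-2}$. For $0\le g\le h\le n-2$, let $x_{g,h}$ be the word of length $n$ and weight two whose ones are preceded by a total of $g$ and $h$ zeros, respectively. Let $\mathcal C$ consist of:

- the word $0^n$;
- the words $x_{g,g}$ with $g$ even;
- the words $x_{g,h}$ for $\lfloor(n-1)/4\rfloor$ disjoint pairs $g<h$ of odd numbers.

All these words contain $y$. Their number is $1+\lfloor n/2\rfloor+\lfloor(n-1)/4\rfloor=\lfloor(3n+2)/4\rfloor$.

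Deleting a one from $x_{g,h}$ leaves a word of weight one with $g$ or $h$ leading zeros. Deleting a zero leaves a word of weight two with parameters $(g-1,h-1)$, $(g,h-1)$ or $(g,h)$. In particular, $0^n$ is confused with no other codeword. The sets $\{g,h\}$ used in $\mathcal C$ are disjoint, so two codewords of weight two could be confused only if their parameters differed by $\pm(1,1)$. Such a shift changes the parity of $g$ and preserves $h-g$. It therefore never joins two chosen pairs, and $\mathcal C$ corrects one deletion. ∎

**Remark 13.** The average list size of [1] does not detect the long insertion lists of Theorem 7 when $s=t$. It can be written as
$$\bar L_{\rm ins}(t,\mathcal C)=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\ \sum_{c'\in\mathcal C\setminus\{c\}}\frac{|\mathcal I_t(c)\cap\mathcal I_t(c')|}{|\mathcal I_t(c)|}.$$
Suppose that $\tau_{\mathcal C}(0,t)\le L$. For each $c$ and each $j\in[1,t]$, at most $(L-1)n^j$ codewords $c'$ have $\operatorname{lcs}(c,c')=n-j$. By [22, Theorem 5], such a pair has $O(n^{t-j})$ common supersequences of length $n+t$. More distant pairs have none. Since $|\mathcal I_t(c)|=\Theta(n^t)$, we get $\bar L_{\rm ins}(t,\mathcal C)=O(1)$.

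## Appendix

### A. Proof of Lemma 3

Concatenating optimal words for the blocks, separated by markers, gives one inequality in each identity. For the other inequality, let $z$ be a longest common subsequence or a shortest common supersequence, as appropriate.

For each $i$, fix an embedding of the shorter of $z$ and $c_i$ into the longer. This is an order-preserving matching of positions. It leaves at most $R$ positions unmatched, and matched positions differ by at most $R$. Call an interval of positions of $z$ *clean* if, for every $i$, it is fully matched to an interval of consecutive positions of $c_i$.

Suppose that the $j$th marker of $c_0$ occupies $[p+1,p+|\mu|]$. Consider the positions
$$W=[p+2R+1,\ p+|\mu|-2R]$$
of $z$. For every $i$, the partners of these positions lie in the $j$th marker of $c_i$. Split $W$ into $(L+1)R+1$ intervals of length $4R$. The $L+1$ matchings have at most $(L+1)R$ unmatched positions in total, and each of these prevents at most one of the intervals from being clean. Hence one of the intervals, say $J$, is clean.

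Let $o_i$ be the offset, within the $j$th marker of $c_i$, at which the partner of $J$ begins. Then $|o_i-o_0|\le3R$. The factors of $\mu$ of length $4R$ at offsets $o_i$ and $o_0$ are equal, since both equal the restriction of $z$ to $J$. The $4R$ cyclic shifts of $0^{2R}1^{2R}$ are distinct, so $o_i\equiv o_0\pmod{4R}$. It follows that $o_i=o_0$.

Cut $z$ just before $J$, and cut each $c_i$ just before the partner of $J$. Do this for every marker. The $j$th piece of $c_i$ then has the form $\alpha_jw_{ij}\beta_j$, where $\alpha_j$ and $\beta_j$ do not depend on $i$, and $\sum_j(|\alpha_j|+|\beta_j|)=(m-1)|\mu|$. The $j$th piece of $z$ is a common subsequence, or a common supersequence, of these pieces. Applying (1) and summing over $j$ gives the remaining inequality. ∎

### B. Auxiliary Lemma for the Proof of Theorem 10

We use the following special case of the conflict-free matching theorem of Glock, Joos, Kim, Kühn and Lichev [23, Theorem 1.3]. A similar result was proved independently by Delcourt and Postle [24].

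*For all $r,\ell\ge2$ there is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$ and all sufficiently large $d$. Let $G$ be a $d$-regular $r$-graph on at most $\exp(d^{\varepsilon^3})$ vertices, in which any two vertices lie in at most $d^{1-\varepsilon}$ common edges. Let some sets of edges, each of size between $3$ and $\ell$, be called conflicts. Suppose that:*

- *every edge lies in at most $\ell d^{j-1}$ conflicts of size $j$;*
- *for $2\le i<j$, any $i$ edges lie in at most $d^{j-i-\varepsilon}$ conflicts of size $j$.*

*Then $G$ has a matching that contains no conflict and covers all but at most a $d^{-\varepsilon^3}$ fraction of the vertices.*

For $K=1$, the next lemma is the existence of approximate Steiner systems of high girth [23, Theorem 1.1].

**Lemma 14.** *Fix $M>k\ge2$ and $K,L\ge1$. Let $X$ consist of $m$ groups of size $K$, and let $N=mK\to\infty$. There is a family of $(1-o(1))\binom Nk/\binom Mk$ transversal $M$-sets such that, for every $j\in[2,L+1]$, the union of any $j$ of them has rank greater than $(M-k)j+k$.*

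*Proof.* Let the vertices of $G$ be the transversal $k$-sets, of which there are $(1-o(1))\binom Nk$. Each transversal $M$-set defines an edge of $G$, consisting of its $k$-subsets. Then $G$ is $\binom Mk$-uniform and regular of degree
$$d=\binom{m-k}{M-k}K^{M-k}=\Theta(N^{M-k}).$$
Any two vertices lie in $O(d/N)$ common edges.

Call a family of $j\ge2$ transversal $M$-sets *dense* if its union has rank at most $(M-k)j+k$. A pair is dense exactly when its members share at least $k$ points, that is, when they intersect as edges of $G$. Let the conflicts be the inclusion-minimal dense families of size between $3$ and $L+1$. A matching of $G$ that contains no conflict then contains no dense family of size at most $L+1$.

To count conflicts, fix a set $W\subseteq X$ of bounded size and an integer $h\ge0$. A set $V\supseteq W$ with $\operatorname{rk}(V)\le\operatorname{rk}(W)+h$ meets at most $h$ groups that $W$ misses. Since groups have bounded size, there are $O(N^h)$ such sets $V$. Each of them is the union of $O(1)$ different families of $M$-sets.

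Now consider a conflict of size $j$. A single member has rank $M$, so the other members raise the rank by at most $(M-k)(j-1)$. Thus every edge lies in $O(d^{j-1})$ conflicts of size $j$.

For $2\le i<j$, any $i$ members of the conflict have rank at least $(M-k)i+k+1$, by minimality. The other members raise the rank by at most $(M-k)(j-i)-1$. Thus any $i$ edges lie in $O(d^{j-i}/N)$ conflicts of size $j$.

Choose $\ell$ larger than $L+1$ and than the implied constants, and then choose $\varepsilon<\min\{\varepsilon_0,1/(M-k)\}$. For large $N$, all hypotheses of the matching theorem hold. The resulting matching is the required family. ∎
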